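# Chvátal Rank and Treewidth in Binary Polynomial Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We relate the Chvátal rank of the standard linearization of a binary polynomial optimization problem to the treewidth $k$ of its incidence graph. We first show that the linearized product of $m$ complemented monomials gives an inequality of Chvátal rank at most $\log_2 m+3$. It follows that monomials can be added to any instance so that the whole polytope has Chvátal rank at most $\log_2(k+1)+5$. We then prove that this order is optimal, instance by instance, for graphs, for hypergraphs closed under taking subsets, and for hypergraphs whose incidence graph has bounded degree. Whichever monomials are added, $\Omega(\log k)$ rounds are needed, even with split cuts. Hence, in these classes, bounded rank forces bounded treewidth and polynomial-time solvability. For arbitrary polynomials of fixed degree in $n$ variables, we use two recent theorems on induced minors to show that bounded rank forces treewidth $n^{o(1)}$. Finally, the logarithmic lower bound does not extend to all hypergraphs: we give cubic instances of treewidth $\Omega(\sqrt n)$ that have Chvátal rank at most 3 after polynomially many monomials are added.

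**Keywords:** binary polynomial optimization • Chvátal rank • split rank • multilinear polytope • treewidth

## 1. Introduction

The monomials of a polynomial in binary variables form a hypergraph $G=(V,E)$, whose edges have at least two nodes. The *multilinear polytope* $\mathrm{MP}_G$ of Del Pia and Khajavirad (2017) is the convex hull of the points $z\in\{0,1\}^{V\cup E}$ with $z_e=\prod_{v\in e}z_v$ for all $e\in E$. Optimizing the polynomial amounts to optimizing a linear function over $\mathrm{MP}_G$. The usual starting point is the *standard linearization* $\mathrm{MP}^{\mathrm{LP}}_G$, given by

$$
\begin{aligned}
&0\le z_v\le 1 && \forall v\in V,\\
&0\le z_e\le z_v && \forall e\in E,\ \forall v\in e,\\
&\textstyle\sum_{v\in e}z_v-z_e\le |e|-1 && \forall e\in E.
\end{aligned}
$$

We write $\operatorname{rk}(G)$ for its Chvátal rank and $\operatorname{srk}(G)$ for its split rank.

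For graphs, the first Chvátal closure is given by the odd-cycle inequalities (Boros et al. 1992, Bonami et al. 2018). Del Pia and Di Gregorio (2021) began the study of how the structure of a hypergraph is reflected in its Chvátal rank. They proved that the rank is at most 1 for kite-free β-acyclic hypergraphs and at most 2 for cycle hypergraphs.

Their results lead from structure to small rank, and suggest two questions. First, does small rank force structure? Second, how small can the rank be made by linearizing additional monomials, as solvers routinely do? We call $G'=(V,E')$ an *augmentation* of $G$ if $E\subseteq E'$. We denote by $\operatorname{rk}^*(G)$ and $\operatorname{srk}^*(G)$ the minima of $\operatorname{rk}(G')$ and $\operatorname{srk}(G')$ over all augmentations.

Our main result, Theorem 4, answers both questions for all graphs, all hypergraphs closed under taking subsets, and all hypergraphs whose incidence graph has bounded degree. In these classes,

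$$
\tfrac1{10}\log_2 \operatorname{tw}(G)-O(1)\ \le\ \operatorname{srk}^*(G)\ \le\ \operatorname{rk}^*(G)\ \le\ \log_2(\operatorname{tw}(G)+1)+5,
$$

where $\operatorname{tw}(G)$ is the treewidth of the incidence graph. For graphs that exclude a fixed minor, the factor $1/10$ can be replaced by 1.

In Section 2, we show that each round of Chvátal-Gomory (CG) cuts essentially doubles the order of the bound-factor products that hold. In Section 3, we deduce the upper bound, which is valid for every hypergraph. Section 4 gives lower bounds that survive every augmentation, and Section 5 combines the two.

One consequence is that, in the classes above, instances of bounded Chvátal or split rank are solvable in polynomial time. For general integer programs, bounded Chvátal rank is only known to give membership in NP ∩ coNP (Boyd and Pulleyblank 2009), and rank one is already as hard as certain lattice problems (Del Pia 2026).

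In Section 6, we treat arbitrary hypergraphs of fixed degree. There we obtain the weaker conclusion that bounded rank forces treewidth $|V|^{o(1)}$. In Section 7, we show that the lower bound of Theorem 4 fails for some cubic hypergraphs.

We close with related work. That product inequalities on the bags of a tree decomposition give a perfect formulation is well known (Wainwright and Jordan 2004, Bienstock and Muñoz 2018). Capelli et al. (2023) give compact formulations for bounded incidence treewidth. Our contribution there is the logarithmic bound on the rank. Its closest predecessor is the logarithmic rank of clique inequalities (Hartmann 1988, Chvátal et al. 1989). Lemma 1 adapts the lower bound argument for those inequalities, and its counterpart for split cuts on packing problems (Bodur et al. 2019). Aboulker et al. (2019) used grid minors and crossing gadgets to bound extension complexity, and we follow that plan with a different gadget. Cornuéjols and Lee (2018) bound the Chvátal rank in terms of a different treewidth, that of the graph of infeasible binary points.

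### 1.1. Definitions

Let $P$ be a rational polytope. Its *Chvátal closure* $C(P)$ is obtained by adding $\pi z\le\lfloor\delta\rfloor$ for every valid inequality $\pi z\le\delta$ with $\pi$ integral. Its *split closure* $S(P)$ is the intersection, over all integral $(\pi,\pi_0)$, of the sets

$$
\operatorname{conv}\{z\in P:\ \pi z\le\pi_0\ \text{ or }\ \pi z\ge\pi_0+1\}.
$$

The corresponding rank of $P$ is the number of iterations needed to reach its integer hull. The rank of an inequality is the number needed to make it valid. Both operators are monotone and $S(P)\subseteq C(P)$, so $\operatorname{srk}(G)\le\operatorname{rk}(G)$.

We write $[m]=\{1,\dots,m\}$ and $x_A=\prod_{v\in A}x_v$. Let $\bar E$ consist of the edges, the singletons, and the empty set, and put $z_{\{v\}}=z_v$ and $z_\emptyset=1$. Polynomials are regarded as functions on $\{0,1\}^V$. A polynomial is *supported on* $G$ if its multilinear expansion has the form $p=\sum_{A\in\bar E}p_Ax_A$. Its *linearization* is the affine function $L_z(p)=\sum_Ap_Az_A$.

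All hypergraphs have at least one edge. The *degree* of $G$ is the largest size of an edge. The *incidence graph* $I(G)$ has vertex set $V\cup E$ and joins each edge to its nodes, and $\operatorname{tw}(G)$ is its treewidth. The *intersection graph* joins two nodes if they lie in a common edge. Its treewidth is at least $\operatorname{tw}(G)-1$.

We call $G$ *2-closed* if every edge of its intersection graph belongs to $E$. Graphs are 2-closed, and so are hypergraphs closed under taking subsets of size at least two.

A graph is an *induced minor* of another if it arises by deleting vertices and contracting edges. The set of vertices contracted to a given vertex is its *branch set*.

## 2. Product Inequalities Have Logarithmic Chvátal Rank

**Definition 1.** Let $A_0,\dots,A_m\subseteq V$ be such that $A_0\cup\bigcup_{j\in J}A_j\in\bar E$ for every $J\subseteq[m]$. The corresponding *product inequality of order $m$* is

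$$
L_z\Big(x_{A_0}\prod_{j\in[m]}(1-x_{A_j})\Big)\ge0. \tag{1}
$$

These inequalities are valid for $\mathrm{MP}_G$. When $A_1,\dots,A_m$ are singletons, they are the bound-factor products of Sherali and Adams (1990), which also define the complete edge relaxation (Del Pia and Khajavirad 2025).

**Theorem 1.** *Product inequalities of order at most $m$, where $m\ge2$, have Chvátal rank at most $2+\lceil\log_2(m-1)\rceil$ for $\mathrm{MP}^{\mathrm{LP}}_G$.*

**Proof.** Let $P=\mathrm{MP}^{\mathrm{LP}}_G$. The left-hand side of (1) has integral coefficients and an integral constant term. Thus, if it is larger than $-1$ on $C^t(P)$, then (1) holds on $C^{t+1}(P)$. For $z\in P$ and $A\in\bar E$, we have $0\le z_A\le1$, and

$$
z_A=1\iff z_v=1\ \text{ for all } v\in A. \tag{2}
$$

In particular, the inequalities of order 0 hold on $P$.

An inequality of order 1 reads $z_A-z_{A\cup B}\ge0$. By (2), its left-hand side cannot equal $-1$ on $P$. Hence it holds on $C(P)$.

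An inequality of order 2 reads

$$
(z_A-z_{A\cup B})-z_{A\cup D}+z_{A\cup B\cup D}\ge0.
$$

On $C(P)$ its left-hand side is at least $-1$. Equality requires $z_A=z_{A\cup B}$, $z_{A\cup D}=1$, and $z_{A\cup B\cup D}=0$. By (2), the first two equations imply $z_{A\cup B\cup D}=1$, so equality is impossible. Hence the inequality holds on $C^2(P)$.

The induction step is the following claim, proved in Section 8.1.

**Claim 1.** *Let $z\in P$ satisfy all product inequalities of order at most $k$, and let $k<m\le2k-1$. Then the left-hand side of (1) is at least $-(m-k)/k>-1$.*

By induction, all product inequalities of order at most $2^{t-2}+1$ hold on $C^t(P)$, for every $t\ge2$. $\square$

## 3. Adding Monomials Along a Tree Decomposition

**Theorem 2.** *Let $G$ be any hypergraph, and let $k=\operatorname{tw}(G)$. Then $G$ has an augmentation $G'$ with $O(8^k(|V|+|E|))$ edges such that*

$$
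\operatorname{rk}(G')\le2+\lceil\log_2(3k+2)\rceil\le\log_2(k+1)+5.
$$

*Moreover, $\mathrm{MP}_{G'}$ is described by $O(8^k(|V|+|E|))$ product inequalities.*

**Proof.** Take a tree decomposition of $I(G)$ of width $k$, on a rooted binary tree with $O(|V|+|E|)$ bags $\chi_\tau$. For an edge $e\in\chi_\tau$, let $e_\tau$ be the set of nodes of $e$ that share with $e$ a bag of the subtree rooted at $\tau$. Then

$$
e_\tau=(e\cap\chi_\tau)\cup\bigcup_\sigma e_\sigma, \tag{3}
$$

where $\sigma$ ranges over the children of $\tau$ with $e\in\chi_\sigma$. At the highest bag containing $e$, we have $e_\tau=e$.

We use a *label* $v$ for each node, with $A(v)=\{v\}$, and a label $(e,\tau)$ for each edge $e\in\chi_\tau$, with $A(e,\tau)=e_\tau$. Let $\Lambda_\tau$ consist of the nodes in $\chi_\tau$, the labels $(e,\tau)$, and the labels $(e,\sigma)$ that occur in (3). Then $|\Lambda_\tau|\le3k+3$, and the sets $\Lambda_\tau$ containing a given label form a subtree.

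Let the edges of $G'$ be all sets $\bigcup_{\lambda\in J}A(\lambda)$ of size at least two, where $J$ is a subset of some $\Lambda_\tau$. This is an augmentation of $G$. Consider the product inequalities

$$
\mu_\tau(J):=L_z\Big(\prod_{\lambda\in J}x_{A(\lambda)}\prod_{\lambda\in\Lambda_\tau\setminus J}(1-x_{A(\lambda)})\Big)\ge0\qquad\forall\tau,\ \forall J\subseteq\Lambda_\tau. \tag{4}
$$

They have order at most $3k+3$. By Theorem 1, it suffices to show that every $z$ satisfying (4) lies in $\mathrm{MP}_{G'}$.

For each $\tau$, the polynomials in (4) sum to 1. So $\mu_\tau$ is a probability distribution on the binary vectors indexed by $\Lambda_\tau$. Its marginal on a subset of $\Lambda_\tau$ is given by the same formula applied to that subset. Hence the distributions of adjacent bags agree on their common labels. Sampling from the root downward, each time conditioning on the labels shared with the parent, gives a random binary vector $(y_\lambda)$ with all the marginals $\mu_\tau$.

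If $\mu_\tau(J)>0$, then the polynomial in (4) is not identically zero, so the pattern $J$ is produced by some binary $x$. By (3), almost surely

$$
y_{(e,\tau)}=\prod_{v\in e\cap\chi_\tau}y_v\prod_\sigma y_{(e,\sigma)}.
$$

Induction from the leaves gives $y_\lambda=\prod_{v\in A(\lambda)}y_v$ for every label. Therefore, for $J\subseteq\Lambda_\tau$ and $f=\bigcup_{\lambda\in J}A(\lambda)$,

$$
\mathbb E\prod_{v\in f}y_v=\mathbb E\prod_{\lambda\in J}y_\lambda=z_f.
$$

This covers all nodes and edges of $G'$, and so $z\in\mathrm{MP}_{G'}$. $\square$

## 4. Graph Minors Force Large Split Rank

All our lower bounds come from the following configuration.

**Definition 2.** Binary points $x^0,\dots,x^K$ form an *exclusive family* of $G$ if there is a polynomial $p$ supported on $G$ with $p(x^0)=0$, with $p(x^i)=1$ for $i\in[K]$, and with $p\le1$ on $\{0,1\}^V$.

A *penalty* is a nonnegative polynomial $q$ supported on $G$ that vanishes at $x^0,\dots,x^K$. It suffices to check $p\le1$ on the zeros of a penalty, since $p$ can be replaced by $p-Mq$ with $M$ large.

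Let $z^i$ be the vertex of $\mathrm{MP}_G$ corresponding to $x^i$. For $J\subseteq[K]$, put $w_J=\sum_{i\in J}(z^i-z^0)$.

**Lemma 1.** *Consider an exclusive family of $G$ and an integer $k\ge2$ such that $z^0+w_J/k\in\mathrm{MP}^{\mathrm{LP}}_G$ for all $J\subseteq[K]$. Then*

$$
K\le2^{\operatorname{srk}(G)}(k-1)+1.
$$

**Proof.** Let $P$ be a polytope containing all $z^i$ and all $z^0+w_J/k$. We show that $S(P)$ contains all $z^0+w_J/(2k-1)$. After an integral translation, we may assume $z^0=0$.

Fix $J$ and a split $(\pi,\pi_0)$, and let $Q$ be the convex hull of its two sides in $P$. The set $Q$ contains every $z^i$. Exchanging the sides if necessary, we assume $\pi_0\ge0$.

If $\pi w_J\ge k(\pi_0+1)$, then $w_J/k\in Q$, and hence $w_J/(2k-1)\in Q$. So assume that $\pi w_J\le k\pi_0+k-1$. If $\pi_0\ge1$, this is at most $(2k-1)\pi_0$, and again $w_J/(2k-1)\in Q$.

If $\pi_0=0$, remove from $J$ indices with $\pi z^i\ge1$, one at a time, until the remaining set $J'$ has $\pi w_{J'}\le0$. At most $k-1$ indices are removed, and $w_{J'}/k\in Q$. We have

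$$
\frac{w_J}{2k-1}=\frac{k}{2k-1}\cdot\frac{w_{J'}}k+\frac1{2k-1}\sum_{i\in J\setminus J'}z^i.
$$

The coefficients sum to at most 1 and $0\in Q$, so this point lies in $Q$.

Iterating $t=\operatorname{srk}(G)$ times gives $z^0+w_{[K]}/k_t\in\mathrm{MP}_G$, where $k_t=2^t(k-1)+1$. At this point $L_z(p)=K/k_t$. Since $L_z(p)\le1$ on $\mathrm{MP}_G$, we obtain $K\le k_t$. $\square$

Next, we define a notion of minor that is not destroyed by adding edges.

**Definition 3.** A graph $H$ is a *graph minor* of $G$ if there are disjoint nonempty sets $B_h\subseteq V$, for $h\in V(H)$, whose union $U$ satisfies the following conditions.

(a) Each $B_h$ is connected by the sets $e\cap U$, $e\in E$, that are contained in it.

(b) For every edge $hh'$ of $H$, there is $e_{hh'}\in E$ such that $e_{hh'}\cap U$ is contained in $B_h\cup B_{h'}$ and meets both sets.

A minor of a graph minor is again a graph minor. If $G$ is 2-closed, then its intersection graph is a graph minor of $G$.

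**Theorem 3.** *Let $G$ be any hypergraph.*

(i) *If the complete graph $K_s$, $s\ge2$, is a graph minor of $G$, then $\operatorname{srk}^*(G)\ge\lceil\log_2(s-1)\rceil$.*

(ii) *If the $g\times g$ grid is a graph minor of $G$, then $\operatorname{srk}^*(G)\ge\log_2g-6$.*

(iii) *If the $g\times g$ grid is an induced minor of $I(G)$, then $\operatorname{srk}^*(G)\ge\log_2g-8$.*

**Proof.** Each hypothesis passes to all augmentations of $G$. It therefore suffices to bound $t=\operatorname{srk}(G)$.

Let $H$ be a graph minor of $G$. Suppose that $H$ has an exclusive family $y^0=0,y^1,\dots,y^K$, with polynomial $p$, in which each vertex takes the value 1 at most $\kappa$ times. We first prove that

$$
K\le2^t(2\kappa-1)+1. \tag{5}
$$

Let $x^i$ equal $y^i_h$ on each $B_h$, and 1 outside $U$. The polynomial

$$
\sum_{v\notin U}(1-x_v)+\sum_h\ \sum_{e:\ e\cap U\subseteq B_h}\ \sum_{v\in e\cap U}(x_v-x_e)
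$$

is a penalty. Its zeros are exactly the points that equal 1 outside $U$ and are constant on each $B_h$. In the expansion of $p$, replace $y_h$ by the variable of a node of $B_h$, and replace $y_hy_{h'}$ by $x_{e_{hh'}}$. The resulting polynomial is supported on $G$ and reproduces $p$ on the zeros of the penalty. Thus $x^0,\dots,x^K$ is an exclusive family of $G$.

We check that $\bar z=z^0+w_J/(2\kappa)$ lies in $\mathrm{MP}^{\mathrm{LP}}_G$ for every $J$. We have $0\le\bar z_v\le1/2$ for $v\in U$. All other nodes, and all edges disjoint from $U$, have value 1.

Now let $e$ meet $U$. Any valid inequality that is tight at $z^0$ holds at $\bar z$, because it holds at every $z^i$. This gives $0\le\bar z_e\le\bar z_v$ for $v\in e\cap U$, and hence for all $v\in e$. If $|e\cap U|=1$, it also gives $\sum_{v\in e}\bar z_v-\bar z_e\le|e|-1$. If $|e\cap U|\ge2$, the last inequality holds because two nodes of $e$ have value at most $1/2$. Lemma 1 now yields (5).

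(i) In $K_s$, take the unit vectors and $p=\sum_iy_i-\sum_{i<j}y_iy_j$. Here $\kappa=1$, so $s\le2^t+1$.

(ii) We build a planar graph $H_K$ in which $K$ signals cross and exclude each other. Its vertices are the pairs in $[2K+1]^2$ with at least one even coordinate. For $i,j\in[K]$, the *center* $c_{ij}=(2i,2j)$ has two *row neighbors* $(2i,2j\pm1)$ and two *column neighbors* $(2i\pm1,2j)$. Join each center to its four neighbors, and join each of its row neighbors to each of its column neighbors. Put

$$
q=\sum_{i\ne j}\sum_{a,b}(y_{c_{ij}}-y_a-y_b)^2+\sum_i\sum_u(y_{c_{ii}}-y_u)^2.
$$

Here $a$ and $b$ range over the row and column neighbors of $c_{ij}$, respectively, and $u$ ranges over the four neighbors of $c_{ii}$. The polynomial $q$ is supported on $H_K$.

At a zero of $q$, the two row neighbors of every center are equal, and so are the two column neighbors. Hence all noncenter vertices with a coordinate equal to $2i$ have the value $y_{c_{ii}}$. It follows that $y_{c_{ii}}+y_{c_{jj}}=y_{c_{ij}}\le1$ for $i\ne j$.

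The zeros of $q$ are therefore $y^0=0$ and $y^1,\dots,y^K$, where $y^i$ indicates the vertices with a coordinate equal to $2i$. With $p=\sum_iy_{c_{ii}}$ and the penalty $q$, they form an exclusive family with $\kappa=2$.

**Claim 2.** *$H_K$ is a minor of the $(8K+4)\times(8K+4)$ grid.*

We may assume $g>64$. Taking $K=\lfloor(g-4)/8\rfloor$ in (5) gives

$$
2^t\ge\frac{K-1}3\ge\frac{g-19}{24}\ge\frac g{64}.
$$

(iii) This follows from (ii) and the next claim.

**Claim 3.** *If the $g\times g$ grid, $g\ge4$, is an induced minor of $I(G)$, then the $\lceil g/3\rceil\times\lceil g/3\rceil$ grid is a graph minor of $G$.*

Both claims are proved in Section 8.2. $\square$

When this proof is applied to an augmentation, the polynomial $p$ can be built from the edges of the original hypergraph. So the bounds hold even if the closure is only required to project onto $\mathrm{MP}_G$.

The bounds also apply, with a loss of two rounds, to every recursive McCormick linearization. Indeed, such a linearization consists of product inequalities of order at most 2 in an augmentation, and these hold after two rounds by Theorem 1.

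## 5. The Rank of the Best Augmentation

We use three grid theorems. Let $H$ be a graph of treewidth $k$.

- $H$ has a $g\times g$ grid minor with $g=\Omega(k^{1/10})$ (Chuzhoy and Tan 2021).
- If $H$ has maximum degree at most $\Delta$, then it has a $g\times g$ grid as an induced minor with $g=\Omega_\Delta(k^{1/10})$ (Korhonen 2023).
- If $H$ excludes a fixed graph $F$ as a minor, then it has a $g\times g$ grid minor with $g=\Omega_F(k)$ (Demaine and Hajiaghayi 2008).

**Theorem 4.** *Suppose that $G$ is 2-closed, or that $I(G)$ has maximum degree at most $\Delta$. Then*

$$
\tfrac1{10}\log_2\operatorname{tw}(G)-c\ \le\ \operatorname{srk}^*(G)\ \le\ \operatorname{rk}^*(G)\ \le\ \log_2(\operatorname{tw}(G)+1)+5.
$$

*The constant $c$ is absolute in the first case and depends only on $\Delta$ in the second. If $G$ is 2-closed and its intersection graph excludes $F$ as a minor, then both $\operatorname{srk}^*(G)$ and $\operatorname{rk}^*(G)$ equal $\log_2\operatorname{tw}(G)+O_F(1)$.*

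**Proof.** The upper bound is Theorem 2. If $G$ is 2-closed, its intersection graph is a graph minor of treewidth at least $\operatorname{tw}(G)-1$. Apply the first or the third grid theorem to it, and then Theorem 3(ii). If $I(G)$ has bounded degree, apply the second grid theorem to $I(G)$, and then Theorem 3(iii). $\square$

Since $G$ is an augmentation of itself, we obtain a statement about the original linearization.

**Corollary 1.** *Fix $t$ and $\Delta$. Let $G$ be 2-closed, or let $I(G)$ have maximum degree at most $\Delta$. If $\mathrm{MP}^{\mathrm{LP}}_G$ has Chvátal rank or split rank at most $t$, then $\operatorname{tw}(G)\le2^{10(t+c)}$. Consequently, $\mathrm{MP}_G$ has an extended formulation of size $O(|V|+|E|)$, and linear optimization over $\mathrm{MP}_G$ takes polynomial time.*

**Proof.** The treewidth bound follows from Theorem 4. For a graph of treewidth $k$, a tree decomposition of width $O(k)$ can be found in time $2^{O(k)}$ times a polynomial (Bodlaender et al. 2016). We then use the formulation (4). $\square$

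For some hypergraphs, no augmentation is needed and the bounds are within two rounds of each other.

**Corollary 2.** *Let the edges of $G$ be all cliques of size at least two of a chordal graph with clique number $d\ge2$. Then*

$$
\lceil\log_2(d-1)\rceil\le\operatorname{srk}(G)\le\operatorname{rk}(G)\le\lceil\log_2(d-1)\rceil+2.
$$

**Proof.** The lower bound is Theorem 3(i). For the upper bound, repeat the proof of Theorem 2 on a clique tree, with the nodes as the only labels. No edge is added, and the inequalities (4) have order at most $d$. $\square$

In particular, the linearization of all monomials in $n$ variables, which has dimension $2^n-1$, has Chvátal rank $\log_2n+O(1)$.

## 6. Hypergraphs of Fixed Degree

In a general hypergraph, large treewidth need not produce a large grid as a graph minor. When the degree is bounded, a second obstruction is available.

**Definition 4.** An *$s$-constellation* of $G$ consists of $s$ nodes, called *hubs*, and $s$ connected vertex sets of $I(G)$, called *rows*. The rows contain no hub, and they are pairwise disjoint and pairwise nonadjacent. Every row contains a neighbor of every hub.

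**Proposition 1.** *If $G$ has degree at most $d$ and contains an $s$-constellation, then $\operatorname{srk}(G)\ge\log_2(s/d^3)-1$.*

**Proof.** We may assume $s>d$. The next claim is proved in Section 8.3.

**Claim 4.** *For some $K\ge(s-d)/d^2$, there are distinct hubs $h_1,\dots,h_K$ and distinct rows $R_1,\dots,R_K$ as follows. Each $R_i$ contains a connected set $C_i$, an edge $f_i$, and a node $u_i\in C_i\cap f_i$, such that*

(a) *$h_i\in f_j$ if and only if $i=j$;*

(b) *$h_i$ lies in no edge of $C_i$;*

(c) *for $i<j$, the hub $h_j$ lies in some edge of $C_i$.*

Let $U_i$ be the set of nodes in $C_i$, and let $W=\bigcup_i(U_i\cup\{h_i\})$. Let $x^0$ be 0 on $\bigcup_iU_i$ and 1 elsewhere. Obtain $x^i$ from $x^0$ by flipping the nodes in $U_i\cup\{h_i\}$. Put

$$
p=\sum_i(x_{u_i}-x_{f_i}),\qquad q=\sum_{v\notin W}(1-x_v)+\sum_i\ \sum_{e\in C_i\cap E}\ \sum_{v\in e\cap U_i}(x_v-x_e).
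$$

By (b), and because the rows are nonadjacent, $q$ is a penalty. Moreover, $p(x^0)=0$ and $p(x^i)=1$.

Consider a zero of $q$ at which the $i$th term of $p$ equals 1. Then $x_{u_i}=1$, so all nodes and edges of $C_i$ have value 1. By (c), $x_{h_j}=1$ for all $j>i$. Also $x_{f_i}=0$, and $f_i\cap W\subseteq U_i\cup\{h_i\}$ by (a), so $x_{h_i}=0$. Thus $i$ is the largest index with $x_{h_i}=0$, and at most one term of $p$ equals 1. Hence the family is exclusive.

The flipped sets are disjoint, so each edge meets at most $d$ of them. On the coordinates of one edge and its nodes, $z^0+w_J/d$ is therefore a convex combination of the $z^i$. The same is true for a single node. It follows that this point lies in $\mathrm{MP}^{\mathrm{LP}}_G$. With $t=\operatorname{srk}(G)$, Lemma 1 gives $K\le2^td$, and so $s\le2^{t+1}d^3$. $\square$

The next theorem relies on two results from recent preprints, which are used nowhere else in this paper.

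**(F1)** For all $r$ and $s$, there is $\sigma$ such that every graph with a $K_{\sigma,\sigma}$ induced minor has one of the following induced minors: the $r\times r$ wall, or a $K_{s,s}$ whose branch sets are single vertices on one side and paths on the other (Chudnovsky et al. 2024).

**(F2)** For every $\sigma$, there are $c>0$ and $\varepsilon\in(0,1]$ with the following property. An $N$-vertex graph with no clique of size $\sigma$, and with neither $K_{\sigma,\sigma}$ nor the $\sigma\times\sigma$ wall as an induced minor, has treewidth at most $2^{c\log^{1-\varepsilon}N}$ (Chudnovsky et al. 2025).

**Theorem 5.** *Fix $d$ and $t$. If $G$ has $n$ nodes, degree at most $d$, and $\operatorname{srk}(G)\le t$, then $\operatorname{tw}(G)\le n^{o(1)}$. Hence $\mathrm{MP}_G$ has an extended formulation of size $2^{n^{o(1)}}$, and linear optimization over it takes time $2^{n^{o(1)}}$ times a polynomial in the input length.*

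**Proof.** A large wall has a large grid as an induced minor. So, by Theorem 3(iii), $I(G)$ excludes a wall of fixed size as an induced minor.

Fix $s>2^{t+1}d^3$, and suppose that $I(G)$ contains the second structure in (F1). Its single vertices have more than $d$ neighbors, so they are nodes of $G$. The structure is then an $s$-constellation, which contradicts Proposition 1. By (F1), $I(G)$ excludes a fixed complete bipartite graph as an induced minor.

Since $I(G)$ is bipartite and has $O(n^d)$ vertices, (F2) gives the treewidth bound. The rest follows as in Corollary 1. $\square$

## 7. Small Rank Beyond Bounded Treewidth

We now give a second way to obtain small rank. It is modeled on the basic algorithm of pseudo-Boolean optimization (Crama et al. 1990), and on the formulation of Del Pia and Khajavirad (2024) for β-acyclic hypergraphs.

Fix an ordering of $V$. The *link* of a node $v$ is

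$$
\mathcal L_v=\{A\setminus\{v\}:\ A\in\bar E,\ v\text{ is the last node of }A\}.
$$

**Proposition 2.** *Suppose that every link is contained in $\bar E$, is closed under unions, and is a union of at most $w$ chains under inclusion. Then $\mathrm{MP}_G$ is described by $2(|V|+|E|)$ product inequalities of order at most $w+1$. In particular, $\operatorname{rk}(G)\le2+\lceil\log_2w\rceil$.*

**Proof.** For $A\in\mathcal L_v$, let $A_1,\dots,A_r$ be the minimal members of $\mathcal L_v$ that properly contain $A$. They are pairwise incomparable, so $r\le w$. Put $p_A=x_A\prod_j(1-x_{A_j})$.

The link contains $\emptyset$ and is closed under unions. So, for every binary $x$, it has a unique largest member on which $x$ is identically 1. The polynomial $p_A$ indicates that this member is $A$. Hence $x_B=\sum_{A\in\mathcal L_v:\,A\supseteq B}p_A$ for every $B\in\mathcal L_v$.

Suppose that $z$ satisfies the product inequalities

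$$
L_z(x_vp_A)\ge0,\qquad L_z((1-x_v)p_A)\ge0\qquad\forall v\in V,\ \forall A\in\mathcal L_v.
$$

We construct, one node at a time, a random binary $x$ with $\mathbb E\,x_B=z_B$ for all $B\in\bar E$.

Assume this has been done for the nodes before $v$. Then the event $p_A=1$ has probability $L_z(p_A)$. If this is positive, set $x_v=1$ on that event with conditional probability $L_z(x_vp_A)/L_z(p_A)\in[0,1]$. If it is zero, then $L_z(x_vp_A)=0$ as well. For $B\in\mathcal L_v$, we obtain

$$
\mathbb E\,x_vx_B=\sum_{A\supseteq B}L_z(x_vp_A)=z_{B\cup\{v\}}.
$$

Thus $z\in\mathrm{MP}_G$. The rank bound follows from Theorem 1. $\square$

**Example 1.** The nodes of a β-acyclic hypergraph can be ordered so that, for each $i$, the sets $e\cap\{v_1,\dots,v_i\}$ with $v_i\in e$ form a chain (Duris 2012). After we add all initial segments of edges, Proposition 2 applies with $w=1$. Hence $\operatorname{rk}^*(G)\le2$ for every β-acyclic hypergraph. $\diamond$

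**Theorem 6.** *For every $s\ge1$, there is a hypergraph $G_s$ of degree 3, with $s^2+2s$ nodes and $\operatorname{tw}(G_s)\ge s$, that has an augmentation with $O(s^3)$ edges and Chvátal rank at most 3. Its multilinear polytope has an extended formulation of size $O(s^3)$. Every augmentation of $G_s$ of degree at most $d$ has split rank at least $\log_2(s/d^3)-1$.*

**Proof.** The nodes are $h_1,\dots,h_s$ and $u_{i,j}$, for $i\in[s]$ and $0\le j\le s$. The edges are

$$
\{u_{i,j-1},u_{i,j},h_j\},\qquad i,j\in[s].
$$

The nodes $h_j$ are the hubs of an $s$-constellation with one row for each $i$. So $I(G_s)$ has a $K_{s,s}$ minor, and $\operatorname{tw}(G_s)\ge s$. The constellation survives augmentation, so the last assertion follows from Proposition 1.

Write $H(a,b)=\{h_a,\dots,h_b\}$, which is empty if $a>b$. Augment $G_s$ with all sets of size at least two of the forms

$$
H(a,b),\qquad\{u_{i,j}\}\cup H(j+1,b),\qquad\{u_{i,j-1},u_{i,j}\}\cup H(j,b),
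$$

where $j\le b\le s$ in the last two. Order the hubs first, by index, and then the nodes $u_{i,j}$ lexicographically.

The link of $h_b$ is the chain of sets $H(a,b-1)$. The link of $u_{i,j}$ consists of the chain $H(j+1,b)$ and, if $j\ge1$, the chain $\{u_{i,j-1}\}\cup H(j,b)$, where $j\le b\le s$. These links are closed under unions, and their members have the forms listed above. Proposition 2 applies with $w=2$. $\square$

Thus the hypotheses of Theorem 4 cannot be replaced by a bound on the degree alone. We leave two questions open. We do not know whether $n^{o(1)}$ in Theorem 5 can be replaced by a constant. We also do not know whether the factor $1/10$ in Theorem 4 can be replaced by $1-o(1)$ for all graphs.

## 8. Technical Proofs

### 8.1. Proof of Claim 1

For $j+a\le m$, let $q_j(a)$ be the average of

$$
L_z\Big(x_{A_0}\prod_{i\in T}x_{A_i}\prod_{i\in J}(1-x_{A_i})\Big)
$$

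over all disjoint $J,T\subseteq[m]$ with $|J|=j$ and $|T|=a$. The left-hand side of (1) is $q_m(0)$. By assumption, $q_j(a)\ge0$ for $j\le k$, and $q_0(0)=z_{A_0}\le1$.

Multiply the polynomial above by $(1-x_{A_i})+x_{A_i}$, and average over $J$, $T$, and $i\notin J\cup T$. This gives

$$
q_j(a)=q_{j+1}(a)+q_j(a+1)\qquad\text{for } j+a<m. \tag{6}
$$

Solving (6) for $q_{j+1}(a)$ and iterating, we obtain

$$
q_m(0)=\sum_{a=0}^{m-k}(-1)^a\binom{m-k}aq_k(a). \tag{7}
$$

Next, start from $q_0(0)$ and apply (6) repeatedly to every term with $j<k$ and $j+a<m$. The term $q_k(a)$ appears once for each monotone lattice path from $(0,0)$ to $(k,a)$ whose last step increases the first coordinate. All other final terms have $j<k$ and are nonnegative. Therefore,

$$
1\ge q_0(0)\ge\sum_{a=0}^{m-k}\binom{a+k-1}aq_k(a). \tag{8}
$$

Since $m-k<k$, for $1\le a\le m-k$ we have

$$
\binom{m-k}a\Big/\binom{a+k-1}a=\prod_{i=0}^{a-1}\frac{m-k-i}{k+i}\le\frac{m-k}k.
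$$

The term with $a=0$ in (7) is nonnegative. Comparing the other terms with (8) gives $q_m(0)\ge-(m-k)/k$. $\square$

### 8.2. Claims in the Proof of Theorem 3

**8.2.1. Proof of Claim 2.** The graph $H_K$ is a subgraph of the $(2K+1)\times(2K+1)$ grid with one diagonal added in each cell. Represent the vertex $(a,b)$ by the $3\times3$ block of $\mathbb Z^2$ centered at $(4a,4b)$.

Route the grid edges through the points $(4a+2,4b)$ and $(4a,4b+2)$. Route the diagonal of the cell with corners $(a,b)$ and $(a+1,b+1)$, whichever of the two it is, through

$$
(4a+2,4b+1),\quad(4a+2,4b+2),\quad(4a+2,4b+3).
$$

The blocks and the routes are pairwise disjoint, and they fit in a grid of side $4(2K+1)$. $\square$

**8.2.2. Proof of Claim 3.** Let $m=\lceil g/3\rceil$, and let $H$ be the $m\times m$ grid. In the $g\times g$ grid, consider the points of $[3m-2]^2$ with a coordinate congruent to 1 modulo 3. They induce $H$ with every edge subdivided twice. So this subdivision is an induced minor of $I(G)$. Let $X_h$ be the branch set of $h\in V(H)$.

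For each edge $hh'$ of $H$, take a shortest path from $X_h$ to $X_{h'}$ whose interior lies in the branch sets of the two subdividing vertices. The interior is an induced path with at least two vertices. Only its first vertex has a neighbor in $X_h$, and only its last vertex has a neighbor in $X_{h'}$.

Since $I(G)$ is bipartite, some interior vertex is an edge of $G$. Call it $e_{hh'}$. Add the interior vertices before it to $X_h$, and those after it to $X_{h'}$.

The enlarged sets are connected, pairwise disjoint, and pairwise nonadjacent. Each $e_{hh'}$ is adjacent to exactly two of them, those of $h$ and $h'$. Taking $B_h$ to be the set of nodes in the enlarged $X_h$, we obtain the conditions of Definition 3. $\square$

### 8.3. Proof of Claim 4

Let $R_1,\dots,R_s$ be the rows, and let $Z_1$ be the set of hubs. For $i=1,2,\dots$, as long as $|Z_i|>d$, we proceed as follows.

Choose a minimal connected subset $D_i$ of $R_i$ that contains a neighbor of every hub in $Z_i$. It has at least two vertices, since $|Z_i|>d$. Let $f_i$ be a leaf of a spanning tree of $D_i$, let $u_i$ be its neighbor in the tree, and let $C_i=D_i\setminus\{f_i\}$.

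By minimality, some $h_i\in Z_i$ has $f_i$ as its only neighbor in $D_i$. Thus $f_i$ is an edge, $u_i$ is a node, and (b) holds. Put $Z_{i+1}=Z_i\setminus f_i$. For $j>i$, we have $h_j\in Z_{i+1}$. Hence $h_j\notin f_i$, and (c) holds.

Each step removes between 1 and $d$ hubs, so there are at least $(s-d)/d$ steps and at most $s$. Each $f_j$ contains fewer than $d$ hubs $h_i$ with $i<j$. We can therefore color the indices greedily with $d$ colors, so that $i<j$ receive different colors whenever $h_i\in f_j$. A largest color class has at least $(s-d)/d^2$ indices and also satisfies (a). $\square$
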